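# OPTIMAL LOCAL CONVERGENCE RATES FOR NEWTON-TYPE OPTIMIZATION UNDER A BUDGET OF FORWARD AND ADJOINT SWEEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth equality constrained optimization problems whose state is defined by a forward problem, for which a Newton-type iteration with contraction rate $\kappa<1$ is available. The Inexact Newton method with Iterated Sensitivities (INIS) is known to optimize at this same rate. We determine the best worst-case local rate among all methods that access the forward problem through, on average, $p$ forward and $q$ adjoint evaluations per iteration. The worst case is taken over Hilbert state spaces, possibly of infinite dimension. At a regular KKT point, the optimal R-factor for the design variables and the multipliers of the remaining constraints is $\kappa^\alpha$, with an explicit exponent $\alpha=\alpha(p,q)\le2$. It is attained, in exact arithmetic, by a multirate variant of INIS that uses first derivatives only. No deterministic or randomized method improves on it, even for quadratic programs. In particular, the budget of INIS already allows the design to converge faster than the forward problem, and the ultimate limit is $\kappa^2$. With $n$ design variables, the forward rate can be preserved without adjoints if and only if $p\ge n+1$.

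**Key words.** Newton-type methods, One-shot optimization, Iterated sensitivities, Oracle complexity

**AMS subject classifications.** 49M15, 90C30, 65Y20

## 1. Introduction.

We are concerned with Nonlinear Programming (NLP) problems

$$\min_{z,w}\ f(z,w)\qquad\text{s.t.}\qquad g(z,w)=0,\qquad h(z,w)=0. \tag{1}$$

The state $z$ lies in a real Hilbert space $\mathcal Z$, and the design is $w\in\mathbb R^n$ with $n\ge1$. The functions $g$ and $h$ take values in $\mathcal Z$ and $\mathbb R^{n_h}$, where $0\le n_h\le n$. For fixed $w$, the *forward problem* $g(z,w)=0$ determines the state. It is solved with a Jacobian approximation $M\approx g_z$ by the iteration

$$z^+=z-M^{-1}g(z,w), \tag{2}$$

whose local contraction rate is at most $\kappa<1$.

Methods that change $w$ while (2) is still running are called simultaneous or one-shot methods. Contraction of (2) does not ensure that they converge [2]. A central aim has therefore been *bounded retardation*, which asks that optimization be slower than simulation by at most a constant factor [3, 7]. Related single-step methods for bilevel problems converge linearly under step size restrictions [13].

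Quirynen, Gros and Diehl [11] removed the retardation altogether. Their INIS method also iterates on the $n$ columns of the sensitivity $D=g_z^{-1}g_w$, and with an exact Hessian it has precisely the rate of (2) [11, Corollary 8]. Their adjoint-free variant, AF-INIS, shares this property on Quadratic Programming (QP) problems but loses it on general NLPs [11, Section 4]. This leaves open what iterated sensitivities are worth. Is the forward rate the best that they can deliver? Can it be reached without adjoints, and how many sensitivities does that take?

Two other lines of work supply ideas that we use. First, adjoint error correction doubles the accuracy of functionals [10]. For a *fixed* design, Griewank and Faure [8] obtained function values that converge twice as fast as (2), together with similarly corrected directional derivatives. The gradient correction in Section 3 is of their type; see also [1]. Second, lower bounds on matrix-vector products are known for linear systems [4, 5, 6, 9, 12]. We borrow the technique of conditioning on the observed part of a random matrix, used in [4] and, for orthogonal matrices, in [6]. These results do not determine the rate of an optimization method as a function of its forward and adjoint effort.

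### 1.1. Contributions and Outline.

The main contribution is this function. A *sweep* is one evaluation of $g$ or one product with its Jacobian (forward), or one product with the transposed Jacobian (adjoint). For integer budgets of $p\ge1$ forward and $q\ge0$ adjoint sweeps per iteration, put $m=n+n_h$ and $r=\min\{1,(p-1)/n\}$, and define

$$\alpha(p,q)=\begin{cases}\min\Big\{1,\dfrac{p}{n+1}\Big\},&q=0,\\[3mm] 1+\min\Big\{r,\dfrac{q-1+r}{m+1}\Big\},&q\ge1.\end{cases} \tag{3}$$

Let $\nu$ be the multiplier of $h$. Theorem 6 gives a single-loop method that meets the budget on average and for which $(w,\nu)$ converges locally with R-factor at most $\kappa^\alpha$. It applies at every regular KKT point of a $C^3$ problem and needs no problem constants. Theorem 9 shows that no method with this budget does better on a certain family of QPs with infinite dimensional state. Table 1 lists some values.

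**Table 1.** *The optimal exponent for selected budgets.*

| Budget $(p,q)$ | $\alpha$ | Guarantee in [11] |
|---|---|---|
| $(p,0)$ with $p\le n$ | $p/(n+1)$ | |
| $(n+1,0)$ | $1$ | $1$ for QPs only (AF-INIS) |
| $(n+1,1)$ | $1+1/(m+1)$ | $1$ (INIS) |
| $(p,p)$ with $p\le n+1$, $n_h=0$ | $1+(p-1)/n$ | |
| $(n+1,m+1)$ or more | $2$ | |

Section 2 defines the class of methods and derives (3) from an allocation problem. Section 3 presents and analyzes the multirate algorithm. Section 4 proves the lower bound. Section 5 draws consequences, including the rate $\kappa^2$ for a single output with a budget independent of $n$, and Section 6 concludes.

## 2. Optimization with a Sweep Budget.

We write $y=(z,w)$ and $u=(w,\nu)\in\mathbb R^m$, and we define

$$\ell(z,u)=f(y)+\nu^\top h(y),\qquad \mathcal L(z,u,\mu)=\ell(z,u)+\mu^\top g(y).$$

The symbol $\top$ also denotes Hilbert space adjoints, and $\rho$ is the spectral radius. The *R-factor* of a sequence $x_k\to x^\star$ is $\limsup_k\|x_k-x^\star\|^{1/k}$.

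**Assumption 1.** *The functions $f,g,h$ are $C^3$ near a KKT point $(z^\star,u^\star,\mu^\star)$. The operators $g_z(y^\star)$ and $M$ are boundedly invertible, and*
$$\rho\big(I-M^{-1}g_z(y^\star)\big)\le\kappa\qquad\text{for a given }\kappa\in(0,1).$$
*The KKT point is regular: after elimination of $z$, the linear independence constraint qualification and the second order sufficient conditions hold.*

Let $\hat z(u)$ be the local solution of the forward problem, and let $F(u)=\ell(\hat z(u),u)$. Then $\nabla F(u^\star)=0$. The matrix $\nabla^2F(u^\star)$ is the KKT matrix of the reduced problem, and regularity makes it invertible.

### 2.1. The Class of Methods.

**Definition 2.** *A forward sweep returns either $g(y)$ or $g_y(y)v$, and an adjoint sweep returns $g_y(y)^\top\mu$, at arguments chosen by the method. A $(p,q)$-method obtains values and first derivatives of $g$ only through sweeps, subject to two rules.*

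1. *The sweeps of an iteration are chosen as measurable functions of a random seed and of the results of earlier iterations. The output $(z_k,u_k)$ is a measurable function of the seed and of the results of the first $k$ iterations.*
2. *The first $k$ iterations contain at most $pk+o(k)$ forward and $qk+o(k)$ adjoint sweeps. The $o(k)$ terms do not depend on the seed or on the results.*

*All other operations are free, including the use of $f$, $h$, $M$ and second derivatives of $g$. Starting values are part of the method.*

The sweeps of one iteration can thus run in parallel, so that $k$ measures sequential depth. INIS is an $(n+1,1)$-method and AF-INIS is an $(n+1,0)$-method. The definition also admits Krylov and quasi-Newton acceleration with unlimited memory.

### 2.2. Two Motivating Examples.

Both examples have scalar $z$ and $w$, with $M=1$ and $n_h=0$.

First, let $f=z-w^2/2$ and $g=z-w^2$, so that $F=w^2/2$ and (2) converges in one step. With the exact Hessian at the solution, AF-INIS [11, Algorithm 3] gives $w^+=2w+D$ and $D^+=-2w$. The eigenvalues are $1\pm\mathrm i$, so the method diverges. The cause is that $D$ lags behind $w$, which suggests giving $D$ its own predictor.

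Second, let $f=(w-z)^2/2$ and $g=(1-\kappa)(z-1)$. Starting from the exact value $D=0$, INIS gives $w^+=z^+$, with error of order $\kappa^k$. Suppose that we also run $E^+=\kappa E-1$, which converges to $E^\star=-1/(1-\kappa)$, and set $w^+=z+Eg$. Then
$$w^+-1=(1-\kappa)(z-1)(E-E^\star)=O(\kappa^{2k}).$$
The design can therefore converge faster than the state.

### 2.3. Allocation of Sweeps.

We will iterate on $z$, on $\mu$, and on their sensitivities $D$ and $E$ with respect to $u$, in fractions $a,b,d,e$ of all iterations. An update of $D$ costs $n$ forward sweeps, and an update of $E$ costs $m$ adjoint sweeps. The design error will consist of products of two errors, which leads to the following problem.

**Proposition 3.** *The maximum of $\beta=\min\{a+e,\ b+d,\ a+d\}$ subject to*
$$0\le d\le a\le1,\qquad 0\le e\le b\le1,\qquad a+nd\le p,\qquad b+me\le q \tag{4}$$
*is $\alpha=\alpha(p,q)$. It is attained at*
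$$(a,b,d,e)=\begin{cases}(\alpha,\ 0,\ \alpha,\ 0),&q=0,\\ (1,\ \alpha-r,\ r,\ \alpha-1),&q\ge1.\end{cases} \tag{5}$$
*These values satisfy $b>0$ if $q\ge1$, and*
$$a+e=b+d=\alpha,\qquad e\le\min\{b,d\},\qquad\max\{b,d\}\le a=\min\{\alpha,1\}. \tag{6}$$

*Proof.* For $q=0$, the constraints force $b=e=0$. Hence $\beta=d\le\min\{1,p/(n+1)\}$, with equality at (5).

Let $q\ge1$. The values (5) satisfy $0\le e\le r$, $1+nr\le p$ and $b+me=1-r+(m+1)e\le q$. This gives (4), (6) and $\beta=\alpha$. Also $b=1-r+e>0$, because $e>0$ when $r=1$.

Conversely, take a feasible point with $\beta=1+t$, $0<t\le1$, and put $s=1-a$. Then $d,e\ge t+s$. Therefore $p\ge1-s+n(t+s)\ge1+nt$, so that $t\le r$. Moreover, $d\le\min\{1,(p-1+s)/n\}\le r+s$, and so
$$q\ge(1+t-d)+m(t+s)\ge1-r+(m+1)t .$$
The two bounds on $t$ give $\beta\le\alpha$. ∎

## 3. Multirate Inexact Newton with Iterated Sensitivities.

For $u$ near $u^\star$, with all derivatives of $g$ and $\ell$ taken at $(\hat z(u),u)$, define
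$$\hat\mu=-g_z^{-\top}\nabla_z\ell,\qquad \hat D=g_z^{-1}g_u=-\hat z',\qquad \hat E=-\hat\mu',\qquad \hat T_i=-\partial_i\hat D,\qquad \hat S=\nabla^2F,$$
where $i=1,\dots,m$. The functions $\hat z,\hat\mu,\hat D$ are $C^2$, and $\hat E,\hat T,\hat S$ are $C^1$. Since $g_u=[g_w,\,0]$, the last $n_h$ columns of $\hat D$ and of each $\hat T_i$ vanish. The algorithm keeps approximations $z,\mu,D,E,T,S$ with the same zero columns. A subscript $i$ on $D$, $E$ or $S$ selects a column.

For $x=(u,z,\mu,D)$, introduce
$$\varphi_\mu(x)=\nabla_z\mathcal L,\qquad \varphi_D(x)=g_zD-g_u,\qquad \varphi_u(x)=\nabla_u\ell-D^\top\nabla_z\ell .$$
At $\hat x(u)=(u,\hat z,\hat\mu,\hat D)$ we have
$$\varphi_\mu(\hat x(u))=0,\qquad\varphi_D(\hat x(u))=0,\qquad\varphi_u(\hat x(u))=\nabla F(u). \tag{7}$$
With $\mathbf e_i$ the $i$th unit vector, $v_i=(\mathbf e_i,-D_i,-E_i,-T_i)$ approximates $\partial_i\hat x$. For an increment $\tau>0$, put
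$$\delta_i\varphi=\big(\varphi(x+\tau v_i)-\varphi(x)\big)/\tau .$$
The design step uses the corrected gradient
$$\gamma=\nabla_u\mathcal L-D^\top\nabla_z\mathcal L-E^\top g. \tag{8}$$

### 3.1. Implementation.

Each variable has a schedule, a subset of $\mathbb N=\{0,1,\dots\}$, built from the values (5). To *thin* a subset of $\mathbb N$ by a ratio $v\in[0,1]$ means to keep its $l$th element, $l\ge1$, if $\lfloor lv\rfloor>\lfloor(l-1)v\rfloor$.

Obtain $K_z,K_\mu,K_D$ by thinning $\mathbb N$ by $a,b,d$, respectively. Obtain $K_E$ by thinning $K_\mu$ by $e/b$, and let $K_T=K_S=\emptyset$. Then add all perfect squares to these six sets and put $K_u=K_\mu$. In the adjoint-free case $q=0$, we instead fix $\mu=0$ and $E=0$ and take $K_\mu=K_E=\emptyset$, $K_u=\mathbb N$. Then $\gamma=\varphi_u$.

The schedules of $z,\mu,D,E,T,S$ have densities $v=a,b,d,e,0,0$, in the sense that for $i\le k$
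$$|K\cap[i,k)|\ge v(k-i)-2,\qquad |K\cap[0,k)|\le vk+\sqrt k+1. \tag{9}$$
The set $K_u$ has bounded gaps. We write $\chi_\bullet=1$ if $k\in K_\bullet$ and $\chi_\bullet=0$ otherwise. Terms multiplied by zero are not evaluated.

---

**Algorithm 1.** Iteration $k$ of the multirate INIS method.

**Input:** Current values $u,z,\mu,D,E,T,S$ and increment $\tau$.

1. Compute the design step $\Delta u=-\chi_uS^{-1}\gamma$.
2. Correct and predict:
$$\begin{aligned}z^+&=z-\chi_zM^{-1}g-D\Delta u,\\ \mu^+&=\mu-\chi_\mu M^{-\top}\varphi_\mu-E\Delta u,\\ D^+&=D-\chi_DM^{-1}\varphi_D-\textstyle\sum_iT_i\,\Delta u_i .\end{aligned}$$
3. For $i=1,\dots,m$, set
$$E_i^+=E_i+\chi_EM^{-\top}\delta_i\varphi_\mu,\qquad T_i^+=T_i+\chi_TM^{-1}\delta_i\varphi_D,\qquad S_i^+=S_i+\chi_S(\delta_i\varphi_u-S_i).$$

**Output:** These values, $u^+=u+\Delta u$ and $\tau^+=\tau/(k+2)$.

---

All sweeps depend only on the input of the iteration. Updates of $z$, $D$ and $T$ cost $1$, $n$ and $nm$ forward sweeps, and updates of $\mu$ and $E$ cost $1$ and $m$ adjoint sweeps. The base values of the difference quotients are available because $K_T\subset K_D$ and $K_E\subset K_\mu$. For $q\ge1$, the sweeps needed in (8) are available because $K_u=K_\mu$ and $K_z=\mathbb N$.

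By (4) and (9), Algorithm 1 is a $(p,q)$-method. It needs at most one solve with $M$ or $M^\top$ per sweep, and no second derivatives. For $q=0$ it performs no adjoint sweep at all.

### 3.2. Local Convergence Theorem.

Fix $\vartheta\in(\kappa,1)$. By the spectral radius formula, there is an equivalent norm on $\mathcal Z$ in which $\|I-M^{-1}g_z(y^\star)\|<\vartheta$. We use it for $z$ and for the columns of $D$ and $T_i$. The operator $I-M^{-\top}g_z(y^\star)^\top$ has the same spectral radius, and we use a corresponding norm for $\mu$ and for the columns of $E$. Arrays are measured by their largest column.

Let $\varepsilon_u=\|u-u^\star\|$. The other errors are measured *at the current design*: $\varepsilon_z=\|z-\hat z(u)\|$, and likewise $\varepsilon_\mu,\varepsilon_D,\varepsilon_E,\varepsilon_T,\varepsilon_S$. For $q=0$ we define $\varepsilon_\mu=\varepsilon_E=0$. Let $\sigma$ be the sum of these seven errors and $\tau$, and put
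$$\omega=\begin{cases}\varepsilon_z+\varepsilon_D,&q=0,\\ \varepsilon_z(\varepsilon_z+\varepsilon_\mu+\varepsilon_D+\varepsilon_E)+\varepsilon_\mu\varepsilon_D,&q\ge1.\end{cases}$$

**Lemma 4.** *Under Assumption 1, there are $C,\sigma_0>0$ such that, if $\sigma\le\sigma_0$, the iteration is well defined and*
$$\varepsilon_u^+\le C(\sigma\varepsilon_u+\omega)\qquad\text{if }\chi_u=1, \tag{10}$$
*while*
$$\begin{aligned}
\varepsilon_z^+&\le\vartheta^{\chi_z}\varepsilon_z+C\sigma\|\Delta u\|,\\
\varepsilon_\bullet^+&\le\vartheta^{\chi_\bullet}\varepsilon_\bullet+C\chi_\bullet\varepsilon_z+C\sigma\|\Delta u\|,&&\bullet\in\{\mu,D\},\\
\varepsilon_\bullet^+&\le\vartheta^{\chi_\bullet}\varepsilon_\bullet+C\chi_\bullet(\varepsilon_z+\varepsilon_\mu+\varepsilon_D+\tau)+C\|\Delta u\|,&&\bullet\in\{E,T\},\\
\varepsilon_S^+&\le\vartheta^{\chi_S}\varepsilon_S+C\chi_S(\varepsilon_z+\varepsilon_D+\varepsilon_T+\tau)+C\|\Delta u\|.
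\end{aligned} \tag{11}$$

*Proof.* We first show that $\gamma=\nabla F(u)+O(\omega)$. For $q=0$ this follows from (7). Let $q\ge1$. At $z=\hat z(u)$ we have $g=0$ and $\nabla_z\ell=-g_z^\top\hat\mu$, so that
$$\gamma-\nabla F(u)=-(D-\hat D)^\top g_z^\top(\mu-\hat\mu).$$
The derivative of $\gamma$ in $z$ is $\mathcal L_{uz}-D^\top\mathcal L_{zz}-E^\top g_z$. It vanishes at $(\hat z,\hat\mu,\hat D,\hat E)$, as one sees by differentiating $\varphi_\mu(\hat x(u))=0$ and transposing. It is therefore $O(\varepsilon_z+\varepsilon_\mu+\varepsilon_D+\varepsilon_E)$ on the segment from $\hat z$ to $z$, and integration proves the claim.

Since $\nabla F(u)=\hat S(u)(u-u^\star)+O(\varepsilon_u^2)$ and $S^{-1}$ is bounded for small $\sigma$, we obtain (10) and $\|\Delta u\|=O(\sigma)$.

Next, consider steps 2 and 3 with $\Delta u$ set to zero. The mean value formula gives $\|z-M^{-1}g-\hat z\|\le\vartheta\varepsilon_z$. From (7),
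$$\varphi_\mu=g_z^\top(\mu-\hat\mu)+O(\varepsilon_z),\qquad\varphi_D=g_z(D-\hat D)+O(\varepsilon_z).$$
Each $\varphi$ has a Lipschitz derivative, so $\delta_i\varphi=\varphi'(x)v_i+O(\tau)$. Comparison with the derivative of (7) in $u_i$ yields
$$\begin{aligned}\delta_i\varphi_\mu&=-g_z^\top(E_i-\hat E_i)+O(\varepsilon_z+\varepsilon_\mu+\varepsilon_D+\tau),\\ \delta_i\varphi_D&=-g_z(T_i-\hat T_i)+O(\varepsilon_z+\varepsilon_D+\tau),\\ \delta_i\varphi_u&=\hat S_i+O(\varepsilon_z+\varepsilon_D+\varepsilon_T+\tau).\end{aligned}$$
Here $g_z$ is evaluated near $y^\star$, where both iteration operators have norm at most $\vartheta$. This proves (11) without the terms in $\Delta u$.

Finally, $\hat z(u+\Delta u)=\hat z(u)-\hat D\Delta u+O(\|\Delta u\|^2)$. With the predictor $-D\Delta u$, the design step thus adds at most $C(\varepsilon_D+\|\Delta u\|)\|\Delta u\|=O(\sigma\|\Delta u\|)$ to $\varepsilon_z$. The same argument applies to $\mu$ and $D$. The targets $\hat E,\hat T,\hat S$ move by $O(\|\Delta u\|)$. ∎

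The next lemma solves recursions of the form (11).

**Lemma 5.** *Let $\vartheta<\theta<1$ and $0\le v\le\alpha$. Let $\chi_t\in\{0,1\}$ satisfy $c(i,t):=\sum_{i\le l<t}\chi_l\ge v(t-i)-2$ for all $i\le t$. If $0\le\varepsilon_0\le A$ and*
$$\varepsilon_{i+1}\le\vartheta^{\chi_i}\varepsilon_i+A\chi_i\theta^{vi}+A\theta^{\alpha i}\qquad\text{for }0\le i<t,$$
*then $\varepsilon_t\le CA\theta^{vt}$, where $C$ depends only on $\vartheta,\theta,v,\alpha$.*

*Proof.* We have $\vartheta^{c(i,t)}\le(\vartheta/\theta)^{c(i,t)}\theta^{v(t-i)-2}$. Unrolling the recursion gives
$$\varepsilon_t\le CA\theta^{vt}\Big(1+\sum_{i<t}(\vartheta/\theta)^{c(i+1,t)}\big(\chi_i+\theta^{(\alpha-v)i}\big)\Big).$$
The indices with $\chi_i=1$ have distinct values of $c(i+1,t)$, so the first part of the sum is bounded by a geometric series. The second part decays geometrically in $t-i$ if $v>0$, and in $i$ if $v=0$. ∎

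**Theorem 6 (Local multirate convergence).** *Let Assumption 1 hold, and let $p\ge1$ and $q\ge0$ be integers. If the initial errors and the initial increment $\tau$ are sufficiently small, then Algorithm 1 is well defined and*
$$\limsup_{k\to\infty}\|u_k-u^\star\|^{1/k}\le\kappa^{\alpha},\qquad \limsup_{k\to\infty}\|z_k-z^\star\|^{1/k}\le\kappa^{\min\{\alpha,1\}} .$$
*If $q\ge1$, then also $\mu_k\to\mu^\star$ with R-factor at most $\kappa^b$.*

*Proof.* Fix $\kappa<\vartheta<\theta<1$. Suppose that $\sigma\le\eta$ at some iteration $k_0$, and count time by $t=k-k_0$. We claim that, for $\Lambda$ large and then $\eta$ small, both independent of $k_0$,
$$\begin{gathered}\varepsilon_z\le\Lambda\eta\theta^{at},\qquad\varepsilon_\mu\le\Lambda^2\eta\theta^{bt},\qquad\varepsilon_D\le\Lambda^2\eta\theta^{dt},\qquad\varepsilon_u\le\Lambda^3\eta\theta^{\alpha t},\\ \varepsilon_E\le\Lambda^4\eta\theta^{et},\qquad\varepsilon_T\le\Lambda^4\eta,\qquad\varepsilon_S\le\Lambda^5\eta\end{gathered} \tag{12}$$
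for all $t\ge0$. Below, $C$ denotes constants that are independent of $\Lambda,\eta,t,k_0$. Note that $\tau\le\eta/t!\le C\eta\theta^t$.

Assume that (12) holds at all times $i\le t$. Then $\sigma\le C\Lambda^5\eta$ at these times. Choose $\eta$ so that this bound is at most $\sigma_0$ and $\Lambda^8\eta\le1$. By (6), at time $i$,
$$\omega\le2\Lambda^2\eta\theta^{\alpha i}\ \text{ if }q=0,\qquad \omega\le5\Lambda^5\eta^2\theta^{\alpha i}\ \text{ if }q\ge1,\qquad \sigma\varepsilon_u\le C\eta\theta^{\alpha i}.$$
By (10), a design step at time $i$ leaves $\varepsilon_u\le C\Lambda^2\eta\theta^{\alpha i}$. The variable $u$ is constant between design steps, and $K_u$ has bounded gaps. Hence $\varepsilon_u\le C\Lambda^2\eta\theta^{\alpha(t+1)}$ at time $t+1$, which is the required bound if $\Lambda\ge C$.

It follows that $\|\Delta u\|\le2\Lambda^3\eta\theta^{\alpha i}$ and $\sigma\|\Delta u\|\le C\eta\theta^{\alpha i}$ at all times $i\le t$. By (6), each error multiplied by $C\chi_\bullet$ in (11) has a bound that decays at least as fast as the one claimed for $\varepsilon_\bullet$. Lemma 5 and (9) therefore give, at time $t+1$,
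$$\begin{gathered}\varepsilon_z\le C\eta\theta^{a(t+1)},\qquad\varepsilon_\mu\le C\Lambda\eta\theta^{b(t+1)},\qquad\varepsilon_D\le C\Lambda\eta\theta^{d(t+1)},\\ \varepsilon_E\le C\Lambda^3\eta\theta^{e(t+1)},\qquad\varepsilon_T\le C\Lambda^3\eta,\qquad\varepsilon_S\le C\Lambda^4\eta .\end{gathered}$$
For $\Lambda\ge C$, this completes the induction.

It remains to replace $\theta$ by $\kappa$. Consider a nonnegative sequence with $\varepsilon_{t+1}\le\vartheta^{\chi_t}\varepsilon_t+\chi_t\xi_t+\zeta_t$, where $\xi_t,\zeta_t\ge0$ and $\chi_t=1$ infinitely often. Unrolling from time $t_0$ gives
$$\limsup_t\varepsilon_t\le(1-\vartheta)^{-1}\sup_{t\ge t_0}\xi_t+\sum_{t\ge t_0}\zeta_t .$$
By (12), the norms $\|\Delta u\|$ are summable, and every schedule in use contains the squares. Applying this bound to the lines of (11) in order shows that $\sigma\to0$.

For any other pair $\kappa<\vartheta'<\theta'<1$, the associated norms are equivalent to the present ones. Thus (12) applies with $\theta'$ from a sufficiently late $k_0$. Let $\theta'\downarrow\kappa$, and use $\|z-z^\star\|\le\varepsilon_z+C\varepsilon_u$ and its analogue for $\mu$. ∎

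**Remark 7.** *The proof uses the NLP structure only through the smoothness of $g$ and $\ell$ and the nondegeneracy of the critical point of $F$. The dimension of $\mathcal Z$ plays no role in it. The proof is unchanged if each $\delta_i\varphi$ is replaced by the exact directional derivative. Apart from sweeps, the method stores $O(nm)$ state vectors and performs $O(nm)$ vector operations per iteration.*

## 4. A Matching Lower Bound.

We now show that the constraints (4) bind every method. The quantities $a,d$ and $b,e$ reappear as exponents of extreme singular values.

### 4.1. A Random QP.

For $j\ge1$, let $N_j=(m+1)j^6$ and $c_j=c_0/(j^2N_j)$, with a small constant $c_0>0$. Let $U_j,\tilde U_j$ be Haar distributed orthogonal matrices of order $N_j$. Let $W_j,\tilde W_j$ be matrices of the same order with independent standard normal entries. All these matrices are independent. Let $B_j$ and $\tilde B_j$ consist of the first $n+1$ and $m+1$ columns of the identity, and write $\bar w=(1,w)$ and $\bar u=(1,u)$.

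The state $z=(z_j^1,z_j^2,z_j^3)_{j\ge1}$ lies in the Hilbert sum of the spaces $(\mathbb R^{N_j})^3$. We take $M=I$ and
$$g_j(z,w)=\begin{bmatrix}z_j^1-\kappa U_jz_j^1-c_jB_j\bar w\\ z_j^2-\kappa\tilde U_j^\top z_j^2-c_jW_jz_j^1\\ z_j^3-c_j\tilde W_jz_j^1\end{bmatrix}.$$
The quadratic objective $f$ and the affine function $h$ are deterministic. They are defined by
$$f+\nu^\top h=\tfrac12\|w\|^2+\sum_{i\le n_h}\nu_iw_i+\sum_j\Big(c_j\,\bar u^\top\tilde B_j^\top z_j^2+(z_j^1)^\top z_j^3\Big).$$
With $X_j=(I-\kappa U_j)^{-1}B_j$ and $\tilde X_j=(I-\kappa\tilde U_j)^{-1}\tilde B_j$, elimination of $z$ gives
$$F(u)=\tfrac12\|w\|^2+\sum_{i\le n_h}\nu_iw_i+\sum_jc_j^3\Big((\tilde X_j\bar u)^\top W_jX_j\bar w+(X_j\bar w)^\top\tilde W_jX_j\bar w\Big). \tag{13}$$

The sum $\sum_jc_j(\|W_j\|+\|\tilde W_j\|)$ has expectation at most $4c_0$. Hence $G=I-g_z$ is almost surely bounded. It is block triangular, with two diagonal blocks equal to $\kappa$ times an orthogonal operator and one equal to zero. Thus $\rho(G)=\kappa$.

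Let $\Omega$ be the event that this sum is at most $8c_0$. It has probability at least $1/2$. On $\Omega$, the last sum in (13) is a quadratic polynomial with coefficients of size $O(c_0)$. We fix $c_0$, depending on $\kappa$ and $m$, so that on $\Omega$ the reduced QP is strictly convex with independent constraints and
$$\|u^\star\|\le1,\qquad\|\nabla^2F\|\le3. \tag{14}$$
Assumption 1 then holds on $\Omega$. A forward sweep reveals at most one product with $G$, an adjoint sweep reveals at most one product with $G^\top$, and second derivatives of $g$ vanish.

### 4.2. A Volume Estimate.

In the rest of this section, vector norms are Euclidean. We write $\sigma_{\min}(R)$ for the smallest singular value of a tall matrix $R$, and $\operatorname{vol}R$ for the product of all its singular values. The orthogonal projector onto a subspace $\mathcal K$ is $P_{\mathcal K}$.

**Lemma 8.** *Let $U$ be Haar orthogonal of order $N$, let $B\in\mathbb R^{N\times s}$ have orthonormal columns, and put $X=(I-\kappa U)^{-1}B$. A deterministic procedure requests products with $U$ and $U^\top$ in $k\ge1$ adaptive rounds, at most $J$ of them with $U$. It then names a subspace $\mathcal K$. Suppose that $s$, $\dim\mathcal K$ and the total number of products sum to at most $L\le N/2$. Then, except with probability $Ck^2L^2/N$, the matrix $R=(I-P_{\mathcal K})X$ satisfies*
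$$\sigma_{\min}(R)\ge c\,\kappa^k,\qquad\operatorname{vol}R\ge c^s\kappa^J .$$
*The constants $c,C>0$ depend only on $\kappa$.*

*Proof.* Split each round into a forward batch of products with $U$, followed by an adjoint batch of products with $U^\top$. Append one forward batch on a basis of $\mathcal K$. There are $2k+1$ batches.

At any stage, $U$ is known on the span $\mathcal D$ of the forward arguments and the adjoint results. Given the history, $U$ restricted to $\mathcal D^\perp$ is a uniformly distributed isometry onto $(U\mathcal D)^\perp$. This follows by induction from invariance: a uniform isometry, conditioned on the image or preimage of a given vector, is uniform on the orthogonal complements (compare [6, Theorem 3.1]). Define
$$V=UP_{\mathcal D},\qquad\Pi=I-P_{\mathcal D},\qquad\Theta=\Pi(I-\kappa V)^{-1}B .$$
Initially $\Theta=B$. A batch enlarges $\mathcal D$ to $\mathcal D'=\mathcal D\oplus\mathcal N$ with $\mathcal N\perp\mathcal D$. With $P=P_{\mathcal N}$ we have $V'=V+UP$, and the resolvent identity gives
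$$\Theta'=(I-P)\Theta+\kappa\,\Pi'(I-\kappa V')^{-1}UP\Theta. \tag{15}$$

*Good batches.* Put $\delta=(1-\kappa)/(4(2k+1))$. Call a forward batch good if $\|P_{\mathcal E}UP\|\le\delta$ for $\mathcal E=\mathcal D'+\operatorname{ran}\Theta$. Call an adjoint batch good if $\|P_{\mathcal E}P\|\le\delta$ for $\mathcal E=\operatorname{ran}\Theta$.

In a forward batch, $\mathcal N$ and $\mathcal E$ are determined by the history, and $U$ maps each unit vector of $\mathcal N$ to a uniform unit vector in a space of dimension at least $N/2$. In an adjoint batch, the same holds for $U\mathcal N$, $\mathcal E$ and $U^\top$. In both cases, the conditional mean of the squared Frobenius norm of the tested matrix is at most $2L\dim\mathcal N/N$. The dimensions of $\mathcal N$ sum to at most $L$. By Markov's inequality, all batches are good except with probability $2L^2/(N\delta^2)$.

*Effect of a good batch.* Let $\lambda=1-2\delta/(1-\kappa)$, so that $\lambda^{2k+1}\ge1/2$, and let $\xi\in\mathbb R^s$. In an adjoint batch, $\|P\Theta\xi\|\le\delta\|\Theta\xi\|$. Since $\|(I-\kappa V')^{-1}\|\le1/(1-\kappa)$, Eq. (15) gives $\|\Theta'\xi\|\ge\lambda\|\Theta\xi\|$.

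In a forward batch, write $UP\Theta\xi=x_0+x_1$ with $x_0\perp\mathcal E$ and $x_1\in\mathcal E$, so that $\|x_1\|\le\delta\|P\Theta\xi\|$. Because $x_0\perp\mathcal D'$, we have $\Pi'(I-\kappa V')^{-1}x_0=x_0$. Moreover, $x_0$ is orthogonal to $(I-P)\Theta\xi\in\mathcal E$. Therefore
$$\|\Theta'\xi\|\ge\Big(1-\delta-\frac{\delta}{1-\kappa}\Big)\Big(\|(I-P)\Theta\xi\|^2+\kappa^2\|P\Theta\xi\|^2\Big)^{1/2},$$
which implies
$$\Theta'^\top\Theta'\succeq\lambda^2\,\Theta^\top\big(I-(1-\kappa^2)P\big)\Theta .$$
The compression of $I-(1-\kappa^2)P$ to $\operatorname{ran}\Theta$ has eigenvalues in $[\kappa^2,1]$, and at most $\min\{s,\dim\mathcal N\}$ of them differ from one. Hence
$$\sigma_{\min}(\Theta')\ge\lambda\kappa\,\sigma_{\min}(\Theta),\qquad\operatorname{vol}\Theta'\ge\lambda^s\kappa^{\min\{s,\dim\mathcal N\}}\operatorname{vol}\Theta .$$
After all batches, $\sigma_{\min}(\Theta)\ge\kappa^{k+1}/2$ and $\operatorname{vol}\Theta\ge2^{-s}\kappa^{J+s}$.

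*Comparison with $R$.* Apply $\Pi(I-\kappa V)^{-1}$ to the identity $B=(I-\kappa V)P_{\mathcal D}X+(I-\kappa U)\Pi X$. This gives $\Theta=\Pi(I-\kappa V)^{-1}(I-\kappa U)\Pi X$. At the end $\mathcal K\subset\mathcal D$, so
$$\|\Theta\xi\|\le\frac{2}{1-\kappa}\|\Pi X\xi\|\le\frac2{1-\kappa}\|R\xi\| .$$
The lemma follows with $c=\kappa(1-\kappa)/4$. ∎

### 4.3. Lower Bound Theorem.

**Theorem 9 (Lower bound).** *Fix $\kappa\in(0,1)$, $n\ge1$ and $0\le n_h\le n$, and draw the QP of Section 4.1 conditionally on $\Omega$. For all integers $p\ge1$, $q\ge0$ and every $(p,q)$-method, almost surely*
$$\liminf_{k\to\infty}\|u_k-u^\star\|^{1/k}\ge\kappa^{\alpha(p,q)},\qquad\liminf_{k\to\infty}\|z_k-z^\star\|^{1/k}\ge\kappa .$$

*Proof.* We work with the unconditioned distribution and restrict to $\Omega$ at the end. To analyze the first $k$ iterations we use the block $j=k$, and we drop the index on its matrices.

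Let $\mathcal K\subset\mathbb R^{N_k}$ be spanned by the three components, in this block, of the output $z_k$ and of all vectors multiplied by $G$ or $G^\top$ so far. Its dimension is $O(k)$. Put
$$Q=I-P_{\mathcal K},\qquad R=QX,\qquad\tilde R=Q\tilde X .$$

*Step 1: the constraints (4).* Fix the seed and all matrices except $U$. The method is then a procedure as in Lemma 8, with $s=n+1$, $J=pk+o(k)$ and $L=O(k)$. The same is true for $\tilde U$, with $s=m+1$ and $J=qk+o(k)$, because products with $\tilde U$ arise only in adjoint sweeps. The failure probabilities are $O(k^{-2})$. By the Borel–Cantelli lemma, both conclusions hold almost surely for all large $k$.

Since $\|R\|,\|\tilde R\|\le1/(1-\kappa)$, we may define nonnegative exponents by
$$(1-\kappa)\big(\sigma_{\min}(R),\ \|R\|,\ \sigma_{\min}(\tilde R),\ \|\tilde R\|\big)=\big(\kappa^{a_kk},\ \kappa^{d_kk},\ \kappa^{b_kk},\ \kappa^{e_kk}\big).$$
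We have $\operatorname{vol}R\le\sigma_{\min}(R)\|R\|^n$ and $\operatorname{vol}\tilde R\le\sigma_{\min}(\tilde R)\|\tilde R\|^m$. By Lemma 8, the sequence $(a_k,b_k,d_k,e_k)$ is bounded and all its limit points satisfy (4). Define
$$\Gamma_k=\max\big\{\sigma_{\min}(R)\|\tilde R\|,\ \sigma_{\min}(\tilde R)\|R\|,\ \sigma_{\min}(R)\|R\|\big\}.$$
Proposition 3 shows that, almost surely,
$$\liminf_k\Gamma_k^{1/k}\ge\kappa^\alpha. \tag{16}$$

*Step 2: the unobserved part of the gradient.* Now fix the seed and all matrices except $W$ and $\tilde W$. Condition also on the products with $W,\tilde W$ and their transposes that occur in the first $k$ iterations. This determines $\mathcal K$, $R$, $\tilde R$ and $u_k$.

When linear functionals of a standard Gaussian vector are observed adaptively, the component orthogonal to them remains standard Gaussian. This follows by induction on the observations. All functionals observed here are orthogonal, in the Frobenius inner product, to the matrices of the form $QAQ$. Thus, for matrices $A,A'$ determined by the conditioning, $\langle W,A\rangle+\langle\tilde W,A'\rangle$ is conditionally Gaussian with variance at least $\|QAQ\|_F^2+\|QA'Q\|_F^2$.

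Let $u=(w,\nu)$ be the projection of $u_k$ onto the unit ball. By (13), $\partial_iF(u)$ is conditionally Gaussian with variance at least
$$c_k^6\big(\|\tilde RA_iR^\top\|_F^2+\|RA_i'R^\top\|_F^2\big),\qquad A_i=\partial_i(\bar u\bar w^\top),\quad A_i'=\partial_i(\bar w\bar w^\top).$$

*Step 3: the variance is not small.* Write $\bar u_i=\partial_i\bar u$ and $\bar w_i=\partial_i\bar w$. Since $\|u\|\le1$, the matrix
$$[\bar u,\bar u_1,\dots,\bar u_m]=\begin{bmatrix}1&0\\u&I\end{bmatrix}$$
has an inverse of norm at most 2. Every selection of its columns therefore has smallest singular value at least $1/2$. The same holds for $[\bar w,\bar w_1,\dots,\bar w_n]$.

For $i\le n$ we have $A_i=[\bar u_i,\bar u][\bar w,\bar w_i]^\top$, and so
$$\|\tilde RA_iR^\top\|_F\ge\tfrac12\max\Big\{\sigma_{\min}(R)\,\|\tilde R[\bar u_i,\bar u]\|_F,\ \ \sigma_{\min}(\tilde R)\,\|R[\bar w,\bar w_i]\|_F\Big\}.$$
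Likewise, $\|RA_i'R^\top\|_F\ge\frac12\sigma_{\min}(R)\|R[\bar w,\bar w_i]\|_F$. For $i>n$ we have $A_i=\bar u_i\bar w^\top$, and so $\|\tilde RA_iR^\top\|_F\ge\sigma_{\min}(R)\|\tilde R\bar u_i\|$.

Summing the squares over $i$, and using the bound on the two inverses once more, gives
$$\sum_{i=1}^m\big(\|\tilde RA_iR^\top\|_F^2+\|RA_i'R^\top\|_F^2\big)\ge\Gamma_k^2/16 .$$
Some component of $\nabla F(u)$ therefore has conditional standard deviation at least $c_k^3\Gamma_k/(4\sqrt m)$.

*Step 4: conclusion.* Whatever its mean, a Gaussian variable with standard deviation $s>0$ has modulus below $s/k^2$ with probability at most $k^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $k$,
$$\|\nabla F(u)\|\ge\frac{c_k^3\,\Gamma_k}{4\sqrt m\,k^2}.$$
On $\Omega$, Eq. (14) gives $\|\nabla F(u)\|\le3\|u-u^\star\|\le3\|u_k-u^\star\|$. Since $c_k$ decays only polynomially, (16) proves the first assertion.

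The first component of $z^\star$ in block $k$ is $c_kX\bar w^\star$, while that of the output lies in $\mathcal K$. Hence $\|z_k-z^\star\|\ge c_k\|R\bar w^\star\|\ge c_k\sigma_{\min}(R)\ge c\,c_k\kappa^k$ for all large $k$. This proves the second assertion. ∎

**Remark 10.** *An asymptotic lower bound needs an infinite dimensional state, since otherwise $g_z$ can be assembled in finitely many sweeps. If only block $k$ is kept, the same proof gives a QP with $3(m+1)k^6$ states on which $\|u_k-u^\star\|\ge\kappa^{\alpha k+o(k)}$, with probability tending to one given $\Omega$.*

## 5. Applications.

### 5.1. The Value of Iterated Sensitivities.

Consider an algorithm that is a $(p,q)$-method for each starting value, where starting values range over a metric space that is separable whenever $\mathcal Z$ is. We say that it *guarantees an R-factor locally* if, for each problem satisfying Assumption 1, it achieves at most this factor from a nonempty open set of starting values.

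**Corollary 11 (Optimal local rate).** *For given $\kappa$, $n$, $n_h$ and integers $p\ge1$, $q\ge0$, the smallest R-factor that can be guaranteed locally is $\kappa^\alpha$ for $u$, and $\kappa^{\min\{\alpha,1\}}$ for $(z,u)$. In particular:*

1. *The forward rate can be guaranteed with $q=0$ if and only if $p\ge n+1$.*
2. *A factor below $\kappa$ can be guaranteed for $u$ if and only if $p\ge2$ and $q\ge1$.*
3. *The factor $\kappa^2$ can be guaranteed for $u$ if and only if $p\ge n+1$ and $q\ge m+1$. No budget gives a smaller one.*

*Proof.* Theorem 6 attains these factors. Theorem 9 holds almost surely, so it holds on one QP simultaneously for all starting values in a countable dense set. Such a set meets every nonempty open set. The three statements follow from (3). ∎

The first statement supplies the adjoint-free guarantee for NLPs that AF-INIS lacks, at the same asymptotic number of sweeps. It also shows that none of these sweeps can be dropped.

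### 5.2. A Single Output.

In feedback control, often only a few components of the solution are needed. For one scalar output, the budget required for the squared rate no longer depends on $n$.

**Corollary 12.** *Let Assumption 1 hold, and let $f,g,h$ and a scalar function $\pi(y)$ be $C^4$ near $y^\star$. There is a locally convergent $(2,2)$-method that produces estimates of $\pi(y^\star)$ with R-factor at most $\kappa^2$. Asymptotically, it uses one Hessian-vector product per iteration. Already for $n=1$, neither the factor nor either budget can be lowered.*

*Proof.* Introduce the state $(z,\zeta)$, the variables $(u,\xi)\in\mathbb R^{2m}$, and
$$g^{\rm a}=(g,\ g_z\zeta+g_u\xi),\qquad\ell^{\rm a}=\pi-\ell_z\zeta-\ell_u\xi,\qquad M^{\rm a}=\operatorname{diag}(M,M).$$
The forward iteration operator is block triangular and has spectral radius at most $\kappa$. The reduced function is $\hat\pi(u)-\nabla F(u)^\top\xi$, where $\hat\pi(u)=\pi(\hat z(u),w)$. It has a critical point at $u^\star$ and $\xi^\star=\nabla^2F(u^\star)^{-1}\nabla\hat\pi(u^\star)$, with value $\pi(y^\star)$. Its Hessian there has a zero $\xi\xi$ block and off-diagonal blocks $-\nabla^2F(u^\star)$, so it is invertible.

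By Remark 7, Theorem 6 applies to this system with $p=q=1$, for which $a=b=\alpha=1$. All arguments of its Lagrangian then converge with R-factor at most $\kappa$. The Lagrangian is stationary at the limit, so its values converge to $\pi(y^\star)$ with R-factor at most $\kappa^2$.

Each sweep for $g^{\rm a}$ consists of two sweeps of the same type for $g$, plus second derivative terms. In the gradient of the Lagrangian, these terms form one Hessian-vector product. All other such terms occur only at square iteration numbers. The last assertion is Corollary 11 with $n=1$, $n_h=0$ and $\pi=w$. ∎

## 6. Conclusions.

We determined the optimal worst-case local rate of optimization over a contractive forward problem, for every integer budget of forward and adjoint sweeps per iteration. A multirate extension of INIS attains it at regular KKT points of $C^3$ problems, and a family of QPs with infinite dimensional state shows that it cannot be improved. Without adjoints, $n$ sweeps in addition to the forward iteration are necessary and sufficient to preserve the forward rate. With adjoints, iterated sensitivities accelerate the design beyond that rate, up to its square.

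The results are asymptotic, assume exact arithmetic and count only sweeps. They do not exclude faster methods for forward problems with further structure, such as symmetry. The practical performance of the multirate schedule has not been tested here.
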